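# Scanning geometry determines when the posterior is Gaussian in three-dimensional X-ray tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing total variation guarantees for Gaussian approximations to a posterior require the sample size $n$ to dominate the square of the effective dimension $m$. We find the exact condition in three-dimensional transmission tomography, with Poisson counts on $n$ independent random rays and a Matérn prior. We assume that $1\ll m\ll n^{3/4}$, that the true image lies in the Cameron–Martin space or is drawn from the prior, and that the ray directions either satisfy an even coverage condition or fill an equatorial band. The Laplace approximation then has error of order $1\wedge m/\sqrt n$. The distance to the *nearest* Gaussian has order $1\wedge m\sqrt{\mathcal E/n}$, where $\mathcal E$ is a truncated Riesz energy of the ray directions. Hence a single-axis scan gives an asymptotically Gaussian posterior if and only if $n\gg m^2$, while a fully three-dimensional scan does so if and only if $n\gg m^{5/3}\log m$. Recentering the Laplace approximation attains the smallest possible error up to a factor $1+o_P(1)$.

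**AMS 2020 Subject Classification:** 62F15, 62E17, 44A12

**Keywords:** Laplace approximation, effective dimension, X-ray transform, Riesz energy

## 1 Introduction

In large inverse problems, uncertainty is often quantified by replacing the posterior with a Gaussian. For a posterior $\pi_f\propto e^{-f}$ with mode (MAP) $\hat\theta$, the usual choice is the Laplace approximation (LA)
$$\gamma_f=\mathcal N\big(\hat\theta,\nabla^2f(\hat\theta)^{-1}\big).$$
Its total variation (TV) error in high dimensions was bounded in [Spo23, KGB25, Kat25]. Katsevich and Spokoiny [KS25] derived these bounds from a single inequality with a free choice of metric, in which an effective dimension replaces the number of parameters. For every choice of metric, the bound needs $n$ to dominate at least the square of the effective dimension.

The application in [KS25] is motivated by X-ray imaging with Poisson noise, but it concerns a one-dimensional model. There the prior is diagonal in the singular basis, the singular functions are uniformly bounded, and the fitted values at the MAP are assumed to be bounded. Two questions remain. What happens for the X-ray transform itself? And does the effective dimension decide whether the posterior is Gaussian?

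We answer both for transmission tomography of the unit ball in $\mathbb R^3$ with a Matérn prior. Write
$$\operatorname{dist}(\pi_f)=\inf\{\operatorname{TV}(\pi_f,g): g\text{ Gaussian}\}.$$
Let $\mu$ be the law of the ray directions, and let $N$ be the spatial frequency at which data and prior balance. The effective dimension has order $m=N^3$. Under the conditions on $\mu$, $N$ and the true image in Assumptions 3.1 and 3.2, we prove
$$\operatorname{TV}(\pi_f,\gamma_f)\asymp_P1\wedge\frac m{\sqrt n},\qquad \operatorname{dist}(\pi_f)\asymp_P1\wedge\frac{m}{\sqrt n}\sqrt{\mathcal E},\tag{1.1}$$
where
$$\mathcal E=\mathcal E_N(\mu)=N\iint\frac{\mu(d\omega)\,\mu(d\omega')}{(1+N|\omega\times\omega'|)^2}.\tag{1.2}$$
The energy $\mathcal E$ has order $1$ for a single-axis scan and order $N^{-1}\log N$ for uniformly distributed directions.

Our contributions in this setting are as follows.

1. We determine the order of the distance to the nearest Gaussian. Scans with effective dimensions of the same order can have polynomially different thresholds.
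2. For a fully three-dimensional scan with $m^{5/3}\log m\ll n\ll m^2$, the posterior is asymptotically Gaussian, although the TV error of the LA tends to one. For $n\ll m^{5/3}\log m$, the error of every Gaussian tends to one.
3. One additional MAP reconstruction gives an asymptotically best Gaussian, and its error is asymptotically an explicit function of a double sum over the rays.

We need neither a singular value decomposition nor a discretization of the image. Boundedness of the fitted values is proved wherever we use it.

### 1.1 The role of the geometry

Here is the informal reason for (1.1). Under the LA, the cubic term of $f$ splits into a linear part and a third-order Hermite polynomial. The linear part has size $m/\sqrt n$ and only moves the center. No change of mean or covariance absorbs the Hermite part.

The variance of the Hermite part is a weighted sum of the *cubes* of the covariances between line integrals. The effective dimension controls only the sum of their *squares*. In a single-axis scan, much of the sum of squares comes from strongly correlated pairs of rays lying in a common tube of width $1/N$. In a fully three-dimensional scan, it is spread over many pairs of crossing rays, each with correlation of order $1/N$. The sum of cubes is then much smaller, and (1.2) measures by how much.

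### 1.2 Related work

The two cubic invariants are classical in Laplace expansions [SM95]. In high dimensions, [Kat23] identifies the leading error of the LA and shows that the condition $p^2\ll n$ on the dimension $p$ cannot be relaxed in general. Gaussian variational inference removes the first two Hermite components of the error. This is exploited in [KR24], again for $p^2\ll n$. Pitt [Pit26] proves a central limit theorem for the log ratio of posterior and LA, and gives design conditions under which its linear part dominates. Beyond $p^2\ll n$, [KK26] approximates the posterior by polynomial images of a Gaussian.

The recentering that we analyze is the variational mean correction of [vNR24], taken at full rank. Variational Gaussians for Poisson inverse problems are studied in [AIJZ18].

For tomography, [MNP19] proves Bernstein–von Mises theorems for smooth linear functionals under Gaussian noise, and [BG14] treats emission tomography in fixed dimension. Weak Gaussian limits for one-dimensional generalized linear inverse problems appear in [Kat26]. We know of no earlier TV threshold for the full nonparametric posterior in photon-count tomography.

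### Organization

Section 2 gives the general tools, which relate $\operatorname{dist}(\pi_f)$ to a sum of cubed covariances. Section 3 contains the main result, Theorem 3.3. Proofs not given in the text are in the appendices, and Appendix D states the external results that we use.

### Notation

We write $\|T\|_F$ for the Frobenius (Hilbert–Schmidt) norm of a multilinear form, and $\|T\|_{F,\mathbb D}$ when the underlying norm is $\|\mathbb D\cdot\|$. The vector $Z$ is standard Gaussian. The notation $a\sim b$ means $a/b\to1$, and $a\asymp_Pb$ means that $a/b$ and $b/a$ are bounded in probability. Finally,
$$\Psi(x)=\operatorname{TV}\big(\mathcal N(0,1),\mathcal N(x,1)\big).$$

## 2 Results in the general setting

### 2.1 Set-up

Let $R$ be an $n\times p$ matrix with rows $R_j^\top$, let $G\succ0$, and set
$$f(\theta)=\sum_{j=1}^n\big[h(R_j^\top\theta)-Y_jR_j^\top\theta\big]+\tfrac12\|G\theta\|^2.$$
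We use the two matrices $\mathbb D_G^2=\nabla^2f(\hat\theta)$ and $\mathbb D^2=R^\top R+G^2$.

**Assumption 2.1.** The function $h$ is smooth, $h''>0$, and $|h^{(k)}|\le C_kh''$ for every $k\ge3$.

This holds for the Poisson and binomial families. It implies
$$h''(s+t)\le e^{C_3|t|}h''(s).\tag{2.1}$$

**Assumption 2.2.** For some $1\le m\le n^{3/4}$ and a constant $A$, we have $\max_j\|\mathbb D^{-1}R_j\|^2\le Am/n$.

Both assumptions are in force throughout this section. Implicit constants depend only on $h$ and $A$, and $n$ is large. There is no restriction on $p$. Put
$$\ell=m/n,\qquad \rho=m^{3/2}/n=\ell\sqrt m=\sqrt n\,\ell^{3/2}.$$

In the proofs we change coordinates so that $\mathbb D=I$. Then $K=RR^\top\preceq I$ and $K_{jj}\lesssim\ell$. Also $\nabla^2f(\theta)\asymp I$ wherever $\|R\theta\|_\infty\lesssim1$. By the Schur product theorem, the entrywise powers of $K$ satisfy $K^{\circ k}\preceq K^{\circ(k-1)}\circ I$. Hence
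$$\Big\|\sum_jc_jR_j^{\otimes k}\Big\|_F\lesssim\ell^{(k-1)/2}\|c\|,\qquad k=1,2,3.\tag{2.2}$$
In particular, if $T=\sum_jc_jR_j^{\otimes3}$ with $\|c\|_\infty\lesssim1$, then
$$\|T\|_\flat:=\sup_{\|e\|=1}\|T[e,\cdot,\cdot]\|_F\lesssim\sqrt\ell.\tag{2.3}$$

### 2.2 Concentration

**Definition 2.3.** A point $\theta_0$ is a *reference point* if $\|R\theta_0\|_\infty\le A$ and the vector $v=R\mathbb D^{-2}\nabla f(\theta_0)$ satisfies $\|v\|^2\le Am$ and $\|v\|_\infty\le c_0$. Here $c_0=c_0(h,A)>0$ is a small constant, fixed in Appendix A.

The MAP is a reference point as soon as $\|R\hat\theta\|_\infty\le A$. Given a reference point, write
$$s=R\theta,\quad s^0=R\theta_0,\quad \delta=s-s^0,\quad \psi_j=h'(s_j)-h'(s_j^0),\quad \Delta(\theta)=\sum_j\psi_j\delta_j.$$
By (2.1),
$$\psi_j\delta_j\asymp\delta_j^2\asymp\psi_j^2\ \text{ if }|\delta_j|\le1,\qquad \psi_j\delta_j\gtrsim1+|\delta_j|+|\psi_j|+h''(s_j)\ \text{ if }|\delta_j|>1.\tag{2.4}$$

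**Lemma 2.4.** For every reference point, $\mathbb E_{\pi_f}\Delta\lesssim m$.

The next lemma supplies reference points. When $\rho\to0$, it also gives the bound on the fitted values that we need.

**Lemma 2.5.** Given $\theta^*$, let the $Y_j$ be independent, from the exponential family with cumulant function $h$ and natural parameters $R_j^\top\theta^*$. Suppose $\|R\theta^*\|_\infty=O_P(1)$. Suppose also that either $\theta^*$ is deterministic with $\|G\theta^*\|=O(1)$, or $\theta^*$ has law $\mathcal N(0,G^{-2})$.

(i) With probability arbitrarily close to one, $\theta^*$ is a reference point when $A$, and then $n$, is large enough.

(ii) If $\rho\to0$, then $\|R\hat\theta\|_\infty=O_P(1)$.

### 2.3 TV accuracy of Gaussian approximations

The first theorem limits the accuracy of every Gaussian. It assumes nothing about the MAP, and $\rho$ need not be small.

**Theorem 2.6.** Let $\theta_0$ be a reference point and $\eta\in(0,1)$. For $n\ge n_0(h,A,\eta)$, every Gaussian $g$ with $\operatorname{TV}(\pi_f,g)\le1-\eta$ satisfies
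$$\|\nabla^3f(\theta_0)\|_{F,\mathbb D}\le C(h,A,\eta)\big(\operatorname{TV}(\pi_f,g)+\rho\big).$$

Define the *recentered LA* by
$$\gamma_f^\sharp=\mathcal N(\theta^\sharp,\mathbb D_G^{-2}),\qquad \theta^\sharp=\arg\min f^\sharp,\qquad f^\sharp(\theta)=\mathbb Ef(\theta+\mathbb D_G^{-1}Z).$$
With $\hat s=R\hat\theta$, let
$$\sigma^2=\frac16\sum_{i,j}h'''(\hat s_i)h'''(\hat s_j)\big(R_i^\top\mathbb D_G^{-2}R_j\big)^3,\qquad \beta=\|\mathbb D_G(\theta^\sharp-\hat\theta)\|.\tag{2.5}$$
Equivalently, $6\sigma^2=\|\nabla^3f(\hat\theta)\|^2_{F,\mathbb D_G}$.

**Theorem 2.7.** Consider a sequence of problems with $\|R\hat\theta\|_\infty\le A$, $\sigma=O(1)$ and $\rho+\sqrt\ell=o(\sigma)$. Then
$$\operatorname{dist}(\pi_f)\sim\operatorname{TV}(\pi_f,\gamma_f^\sharp)\sim\Psi(\sigma),\qquad \operatorname{TV}(\pi_f,\gamma_f)\sim\Psi\big(\sqrt{\sigma^2+\beta^2}\big).$$
Moreover, $\beta\asymp\|\mathbb D^{-1}\nabla f^\sharp(\hat\theta)\|\lesssim m/\sqrt n$.

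### 2.4 Comparison to prior work

The proof of Theorem 2.7 uses a log-Sobolev inequality on a convex set, following [KGB25, Kat25, KS25]. Our set is a polytope on which all linear predictors stay close to their central values. On an ellipsoid $\{\|\mathbb D(\theta-\hat\theta)\|\le\sqrt m\}$ they can move by $m/\sqrt n$, which is unbounded in the regime of interest.

The normal limit of the cubic term under a condition on $\|T\|_\flat$, and the resulting lognormal density ratio, appear for the LA in [Pit26]. We also need to compare the posterior with Gaussians of arbitrary mean and covariance, and we do this through anti-concentration of polynomials.

### 2.5 Proof of the lower bound

*Proof of Theorem 2.6.* Constants may now depend on $\eta$. Let $t=\operatorname{TV}(\pi_f,g)$. The covariance $\Sigma$ of $g$ is nonsingular, since $t<1$.

*Step 1: $g$ is not too narrow.* Let $\mathcal I=\mathbb E_{\pi_f}\nabla^2f=\mathbb E_{\pi_f}\nabla f\nabla f^\top$. For $a\neq0$, put $b=\mathcal I^{-1}a/(a^\top\mathcal I^{-1}a)$. Integration by parts gives
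$$\mathbb E_{\pi_f}\phi'(a^\top\theta)=\mathbb E_{\pi_f}\big[\phi(a^\top\theta)\,b^\top\nabla f\big].$$
Take $\phi'$ to be the indicator of an interval of half-length $r$, with $|\phi|\le r$. Then $a^\top\theta$ lies in this interval with $\pi_f$-probability at most $r(a^\top\mathcal I^{-1}a)^{-1/2}$.

For $r^2=2a^\top\Sigma a/\eta$, some such interval has $g$-probability at least $1-\eta/2$, and so $\pi_f$-probability at least $\eta/2$. Therefore $\Sigma\succeq(\eta^3/8)\mathcal I^{-1}$.

Next, $\mathcal I\preceq CI+M_1$, where
$$M_1=\sum_j\mathbb E_{\pi_f}\big[h''(s_j)\mathbf 1_{\{|\delta_j|>1\}}\big]R_jR_j^\top.$$
By (2.4) and Lemma 2.4, $\operatorname{Tr}M_1\lesssim\ell m$. Let $P_1$ be the spectral projection of $M_1$ for the interval $[0,1]$. Its kernel has dimension at most $\operatorname{Tr}M_1$, and $\Sigma\succeq\tau^2P_1$ for a constant $\tau\in(0,1]$.

*Step 2: conditioning.* Let
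$$\mathcal A=\{\theta:|\log(g/\pi_f)|\le8t/\eta,\ \Delta(\theta)\le Cm\}.$$
For $C$ large, Lemmas D.1 and 2.4 give $g(\mathcal A)\ge\eta/2$. By Step 1, $g$ is the convolution of the law of $\tau P_1Z$ with another Gaussian. So there is a point $\theta'$ with
$$\mathbb P(\theta'+\tau P_1Z\in\mathcal A)\ge\eta/2.\tag{2.6}$$
With probability at least $1-\eta/4$, we have $\|RP_1Z\|_\infty\le1$ and $\|RP_1Z\|^2\lesssim m$. Thus some $\theta''\in\mathcal A$ satisfies $\|R(\theta''-\theta')\|_\infty\le1$ and $\|R(\theta''-\theta')\|^2\lesssim m$.

Let $J=\{j:|\delta_j(\theta'')|>1\}$ and $s'=R\theta'$. From (2.1) and (2.4),
$$\max_{j\notin J}|s'_j-s_j^0|\le2,\qquad \sum_{j\notin J}(s_j'-s_j^0)^2\lesssim m,\qquad \sum_{j\in J}\big(1+h''(s_j')\big)\lesssim m.\tag{2.7}$$

*Step 3: anti-concentration.* The function $\Lambda(z)=\log(g/\pi_f)(\theta'+\tau P_1z)$ is a quadratic polynomial plus $\sum_jh(s'_j+\tau R_j^\top P_1z)$. Let $\Lambda_{15}$ be its Hermite expansion up to degree 15.

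For a function of one standard Gaussian variable, the $L^2$ error of this truncation is at most the $L^2$ norm of the 16th derivative. Applying this to each summand gives
$$\|\Lambda-\Lambda_{15}\|_{L^2}\lesssim\ell^8\sum_jh''(s_j')\lesssim n\ell^8\le n^{-1}\le\rho.$$
By (2.6), $|\Lambda_{15}(Z)|\lesssim t+\rho$ with probability at least $\eta/4$. The Carbery–Wright inequality (F1) then gives $\|\Lambda_{15}\|_{L^2}\lesssim t+\rho$. The third Hermite component of $\Lambda$ has norm $\|\mathbb E\nabla^3\Lambda(Z)\|_F/\sqrt6$. Hence
$$\Big\|\sum_jc_j(P_1R_j)^{\otimes3}\Big\|_F\lesssim t+\rho,\qquad c_j=\mathbb Eh'''(s_j'+\tau R_j^\top P_1Z).\tag{2.8}$$

*Step 4: return to $\theta_0$.* Let $M_2=\sum_{j\in J}|c_j|R_jR_j^\top$. By (2.7), $\operatorname{Tr}M_2\lesssim\ell m$. Let $P$ project onto the intersection of the range of $P_1$ with the spectral subspace of $M_2$ for $[0,1]$. Then $\dim\ker P\lesssim\ell m$, and (2.8) also holds with $P$ in place of $P_1$.

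The indices in $J$ contribute little, because
$$\Big\|\sum_{j\in J}c_j(PR_j)^{\otimes3}\Big\|_F^2\lesssim\ell\sum_{i,j\in J}|c_ic_j|(R_i^\top PR_j)^2=\ell\|PM_2P\|_F^2\le\ell\operatorname{Tr}M_2\lesssim\rho^2.$$
By (2.7), the vector with entries $c_j\mathbf 1_{\{j\notin J\}}-h'''(s^0_j)$ has squared norm $O(m)$. So (2.2) shows that $T_0=\nabla^3f(\theta_0)$ satisfies $\|P^{\otimes3}T_0\|_F\lesssim t+\rho$. Finally,
$$\|T_0\|_F^2\le\|P^{\otimes3}T_0\|_F^2+3(\dim\ker P)\|T_0\|_\flat^2,$$
and the last term is $O(\ell^2m)=O(\rho^2)$ by (2.3). ∎

## 3 Application to X-ray tomography

### 3.1 Set-up

Let $B$ be the closed unit ball in $\mathbb R^3$. The rays $L_j=x_j+\mathbb R\omega_j$, $j=1,\dots,n$, are independent. The direction $\omega_j$ has law $\mu$ on the unit sphere, and $x_j$ is uniform in the unit disc of $\omega_j^\perp$. Given the rays and the image $q^*$, the photon counts are independent and follow the Beer–Lambert law:
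$$Y_j\ \text{ is Poisson with mean }\ I_0\exp\Big(-\int_{L_j\cap B}q^*\Big).$$
The source intensity $I_0>0$ is fixed.

The prior is the centered Matérn field with fixed smoothness $\nu>0$ and precision operator $\lambda(1-\Delta)^\gamma$ on $\mathbb R^3$, where $\gamma=\nu+3/2$ and $\Delta$ here denotes the Laplacian. We regard the prior and the posterior $\pi_f$ as measures on $C(B)$. Both $\mu$ and $\lambda$ may depend on $n$. Set
$$N=(n/\lambda)^{1/(2\gamma+1)},\qquad m=N^3,\qquad \varepsilon_n^2=\frac{m^2}{n}\,\mathcal E_N(\mu).$$

**Assumption 3.1 (Geometry).** One of the following holds.

(a) *Even coverage.* For a constant $C_0$, all unit vectors $e$ and all $t\in[C_0/N,1]$,
$$t/C_0\le\mu\{\omega:|\omega\cdot e|\le t\}\le C_0t.$$

(b) *Band.* The law $\mu$ is uniform on $\{|\omega_3|\le\alpha\}$, for an arbitrary $\alpha=\alpha_n\in[0,1]$. For $\alpha=0$, it is uniform on the equator.

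The lower bound in (a) is a quantitative form, at resolution $1/N$, of Orlov's completeness condition [Orl75]. Condition (a) allows finitely many views. For example, a Chernoff bound and a net argument show that it holds with probability tending to one for the empirical law of $V\ge CN\log N$ independent uniform directions.

**Assumption 3.2 (Resolution and truth).** We have $N\to\infty$ and $N^4/n\to0$. Either $q^*\in H^\gamma(\mathbb R^3)$ is fixed and $\sup_n\lambda<\infty$, or $q^*$ is drawn from the prior, independently of the rays, and $\inf_n\lambda>0$.

When $\lambda$ is fixed, the conditions on $N$ and $\lambda$ hold automatically for every $\nu>0$.

*Reduction to Section 2.* Replace $q$ by $-q$, so that $h(s)=I_0e^s$ and $R_j(q)=\int_{L_j\cap B}q$. Let $\mathcal V\subset H^\gamma$ be the span of the representers of $R_1,\dots,R_n$. Under the prior, $q=\theta+q^\perp$, where $\theta\in\mathcal V$ is a linear function of the line integrals and $q^\perp$ is an independent Gaussian field. The likelihood depends only on $\theta$.

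We define $\gamma_f$ and $\gamma_f^\sharp$ on $\mathcal V$ and add $q^\perp$, which leaves their TV errors unchanged. Every Gaussian measure on $C(B)$ has a Gaussian $\theta$-marginal. Hence $\operatorname{dist}(\pi_f)$ is also the same on $C(B)$ as on $\mathcal V$.

### 3.2 Sharp TV rates and comparison to prior work

**Theorem 3.3.** Suppose Assumptions 3.1 and 3.2 hold.

(i) With probability tending to one, the effective dimension satisfies $\operatorname{Tr}(\mathbb D^{-2}R^\top R)\asymp m$.

(ii) The errors satisfy
$$\operatorname{dist}(\pi_f)\asymp_P1\wedge\varepsilon_n,\qquad \operatorname{TV}(\pi_f,\gamma_f)\asymp_P1\wedge\frac m{\sqrt n}.$$

(iii) If $\varepsilon_n\to\infty$, then $\operatorname{dist}(\pi_f)\to1$ in probability. If $m^2/n\to\infty$, then $\operatorname{TV}(\pi_f,\gamma_f)\to1$ in probability.

(iv) We have $\operatorname{TV}(\pi_f,\gamma_f^\sharp)=(1+o_P(1))\operatorname{dist}(\pi_f)$. If $\varepsilon_n=O(1)$, then with $\sigma,\beta$ as in (2.5),
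$$\operatorname{dist}(\pi_f)=(1+o_P(1))\Psi(\sigma),\qquad \operatorname{TV}(\pi_f,\gamma_f)=(1+o_P(1))\Psi\big(\sqrt{\sigma^2+\beta^2}\big).$$

Lemma C.1 shows that $N^{-1}\log N\lesssim\mathcal E\lesssim1$ under Assumption 3.1. Both ends are attained.

| Ray directions | Order of $\mathcal E$ | Asymptotically Gaussian if and only if |
|---|---|---|
| Single axis ($\alpha=0$) | $1$ | $n\gg m^2$ |
| Band of half-width $\alpha$ | $\dfrac{\log(2+\alpha N)}{1+\alpha N}$ | $n\gg m^2\dfrac{\log(2+\alpha N)}{1+\alpha N}$ |
| $V\ge CN\log N$ random views | $\dfrac NV+\dfrac{\log N}N$ | $n\gg\dfrac{m^{7/3}}V+m^{5/3}\log m$ |
| Uniform ($\alpha=1$) | $\dfrac{\log N}N$ | $n\gg m^{5/3}\log m$ |

In the third row we condition on the views. The lower bound on $\mathcal E$ follows from the diagonal terms in (1.2) and Lemma C.1, and the upper bound holds in probability by Markov's inequality. In every row, the LA is asymptotically exact if and only if $n\gg m^2$.

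For fixed $\lambda$ we have $n\asymp N^{2\nu+4}$, which gives the following.

**Corollary 3.4.** Let $\lambda$ be fixed and let $q^*$ be as in Assumption 3.2. For a band with fixed $\alpha>0$, the following hold in probability.

- If $\nu>1$, then $\operatorname{TV}(\pi_f,\gamma_f)\to0$.
- If $1/2<\nu\le1$, then $\operatorname{TV}(\pi_f,\gamma_f^\sharp)\to0$. The error of the LA stays bounded away from zero, and it tends to one if $\nu<1$.
- If $0<\nu\le1/2$, then $\operatorname{dist}(\pi_f)\to1$.

For $\alpha=0$, we have $\operatorname{dist}(\pi_f)\to0$ in probability if and only if $\nu>1$.

The squared effective dimension emphasized in [KS25] is thus the exact threshold for the LA in all these geometries. It does not determine the threshold for Gaussianity. No choice of metric in a bound on the LA can reach the range $1/2<\nu\le1$, because the LA itself fails there.

**Remark 3.1 (Computation).** To find $\theta^\sharp$, repeat the MAP reconstruction with the intensity $I_0$ on ray $j$ replaced by $I_0e^{v_j/2}$, where $v_j$ is the LA variance of the $j$th line integral. The error formula in Theorem 3.3(iv) involves no tensor operator norm.

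**Remark 3.2 (The critical prior).** The value $\nu=1/2$ corresponds to a squared Laplacian precision, the order used for three-dimensional problems in [BGMS13]. For fixed $\lambda$ and $\alpha>0$ it gives $\varepsilon_n^2\asymp\log n$. At this order, Gaussianity fails only because of the logarithm in the Riesz energy.

### 3.3 The cubic sum and proof of the main theorem

On $H^\gamma(\mathbb R^3)$, put
$$\|u\|_{\mathbb D}^2=\sum_j|R_j(u)|^2+\lambda\|u\|_{H^\gamma}^2.$$
Let $K_{ij}$ be the inner product of $R_i$ and $R_j$ in the dual norm. This agrees with the matrix $K$ of Section 2, because the common kernel of the $R_j$ is $\mathbb D$-orthogonal to $\mathcal V$. The geometry enters through the following result, proved in Appendix C.

**Proposition 3.5.** Suppose Assumptions 3.1 and 3.2 hold.

(i) With probability tending to one, $K_{jj}\lesssim m/n$ for all $j$, and $K_{jj}\gtrsim m/n$ whenever $|x_j|\le1/4$.

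(ii) For all $A\ge1$ and $\eta>0$ there is $C$ such that, for large $n$ and with probability at least $1-\eta$,
$$C^{-1}\varepsilon_n^2\le\sum_{i,j}c_ic_jK_{ij}^3\le C\varepsilon_n^2\qquad\text{for all }c\in[1/A,A]^n.$$

The $K_{ij}$ can have either sign, so the lower bound must exclude cancellation. Uniformity in $c$ lets us use weights that depend on the counts.

*Proof of Theorem 3.3.* Proposition 3.5(i) gives part (i) and verifies Assumption 2.2. We have $\|R\theta^*\|_\infty\le2\sup_B|q^*|=O_P(1)$. For a fixed truth, also $\|G\theta^*\|^2\le\lambda\|q^*\|_{H^\gamma}^2$. So Lemma 2.5 applies conditionally on the rays.

Since $\mathcal E\gtrsim1/N$,
$$\frac{\rho^2}{\varepsilon_n^2}\lesssim\frac{N^4}n\to0,\qquad \frac{\ell}{\varepsilon_n^2}\lesssim N^{-2}\to0.\tag{3.1}$$
By passing to subsequences, it suffices to treat two cases. In each, we work on events of probability arbitrarily close to one on which all constants are fixed.

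Suppose $\varepsilon_n\to\infty$. Proposition 3.5(ii) gives $\|\nabla^3f(\theta^*)\|_{F,\mathbb D}\asymp\varepsilon_n$. Theorem 2.6 with $\theta_0=\theta^*$ and (3.1) show that $\operatorname{dist}(\pi_f)\to1$. Since $m/\sqrt n\gtrsim\varepsilon_n$, all the claims follow in this case.

Suppose $\varepsilon_n=O(1)$. Then $\rho\to0$, so the fitted values are bounded and $\mathbb D_G^2\asymp\mathbb D^2$. Proposition 3.5(ii) gives $\sigma\asymp\varepsilon_n$, and Theorem 2.7 applies by (3.1). It remains to prove $\beta\gtrsim m/\sqrt n$. We have
$$\nabla f^\sharp(\hat\theta)=\sum_ja_jR_j,\qquad a_j=I_0e^{\hat s_j}\big(e^{R_j^\top\mathbb D_G^{-2}R_j/2}-1\big)\gtrsim K_{jj}.$$
Fix a smooth $\varphi$ supported in $B$, with $0\le\varphi\le1$ and $\varphi=1$ on $\frac12B$. By Proposition 3.5(i), $\sum_ja_jR_j(\varphi)\gtrsim m$. Since $\|\varphi\|_{\mathbb D}\lesssim\sqrt n$, the dual norm of $\nabla f^\sharp(\hat\theta)$ is at least of order $m/\sqrt n$. ∎

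## Appendix A. Proofs of the concentration results

*Proof of Lemma 2.4.* Since $R^\top R+G^2=I$,
$$R\nabla f(\theta)=K\psi+(I-K)\delta+v.$$
Integrate by parts with the vector field $R^\top(\psi+\delta)$. This is justified because $\pi_f$ has Gaussian tails and the derivatives of $h$ grow at most exponentially. We obtain
$$\mathbb E_{\pi_f}\big[\Delta+\psi^\top K\psi+\delta^\top(I-K)\delta+v^\top(\psi+\delta)\big]=\sum_jK_{jj}\big(1+\mathbb E_{\pi_f}h''(s_j)\big).$$
Both quadratic forms are nonnegative. For $c_0$ small, (2.4) gives $|v^\top(\psi+\delta)|\le\Delta/4+C\|v\|^2$. It also bounds the right side by $C\ell(n+\mathbb E_{\pi_f}\Delta)$. The claim follows because $\ell\to0$. ∎

*Proof of Lemma 2.5.* We work on the event $\|R\theta^*\|_\infty\le A$. Given $\theta^*$, the errors $\xi_j=Y_j-h'(R_j^\top\theta^*)$ are independent and centered, with bounded moments of every order. Rosenthal's inequality gives $\|a^\top\xi\|_{L^{10}}\lesssim\|a\|$.

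(i) At $\theta^*$ we have $v=-K\xi+RG^2\theta^*$. The rows of $K$ have norm $O(\sqrt\ell)$. For a deterministic truth, the entries of $RG^2\theta^*$ are $O(\sqrt\ell)$. For a prior draw, they are centered Gaussians with variance $O(\ell)$. Thus $\|v_j\|_{L^{10}}\lesssim\sqrt\ell$ on our event. This gives $\|v\|^2=O_P(m)$. Since $n\ell^5\to0$, it also gives $\|v\|_\infty=o_P(1)$.

(ii) By Lemma D.2, it is enough to find $\theta_1$ with $\|R\theta_1\|_\infty=O_P(1)$ and $\sqrt\ell\,\|\nabla f(\theta_1)\|=o_P(1)$.

For a deterministic truth, take the Newton step $\theta_1=\theta^*-\nabla^2f(\theta^*)^{-1}\nabla f(\theta^*)$. As in (i), the vector $y=R(\theta_1-\theta^*)$ satisfies $\|y_j\|_{L^{10}}\lesssim\sqrt\ell$ and $\|y\|_\infty=o_P(1)$. Taylor expansion gives $\nabla f(\theta_1)=R^\top a$ with $|a_j|\lesssim y_j^2$. Hence $\sqrt\ell\,\|\nabla f(\theta_1)\|=O_P(\rho)$.

For a prior draw, the posterior averaged over the data equals the prior. So for large $A$, with probability close to one, $\pi_f(\|R\theta\|_\infty\le A)\ge1/2$. Define the log-concave cutoff
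$$\chi(\theta)=\min\{1,(2-\|R\theta\|_\infty/A)_+\},$$
and let $\theta_1$ be the mean of $\tilde\pi\propto\chi\pi_f$. Then $\|R\theta_1\|_\infty\le2A$. Integration by parts gives
$$\|\mathbb E_{\tilde\pi}\nabla f\|=\|\mathbb E_{\pi_f}\nabla\chi\|/\mathbb E_{\pi_f}\chi\lesssim\sqrt\ell.$$
By (F2), each $R_j^\top\theta$ has variance $O(\ell)$ under $\tilde\pi$. Therefore $\nabla f(\theta_1)-\mathbb E_{\tilde\pi}\nabla f=R^\top a$ with $|a_j|\lesssim\ell$. It follows that $\sqrt\ell\,\|\nabla f(\theta_1)\|\lesssim\ell+\rho$. ∎

## Appendix B. Proof of Theorem 2.7

The assumptions imply $\rho\to0$. We have $\nabla f^\sharp(\hat\theta)=R^\top a$, where
$$a_j=\mathbb Eh'(\hat s_j+R_j^\top\mathbb D_G^{-1}Z)-h'(\hat s_j)=O(\ell).$$
Lemma D.2, applied to $f^\sharp$, gives the claim about $\beta$. It also shows that $s^\sharp=R\theta^\sharp$ satisfies $\|s^\sharp-\hat s\|\lesssim\sqrt n\,\ell$ and $\|s^\sharp-\hat s\|_\infty\le1$.

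Pass to the coordinates $z=\mathbb D_G(\theta-\theta^\sharp)$, in which $g:=\gamma_f^\sharp$ is standard Gaussian. Unmarked expectations are under $g$. The vectors $r_j=\mathbb D_G^{-1}R_j$ also satisfy (2.2) and (2.3). Write $\pi_f\propto e^{-W}g$ with $\mathbb EW=0$, and set
$$T=\sum_jh'''(\hat s_j)r_j^{\otimes3},\qquad F(z)=\tfrac16\big(T[z,z,z]-3T[I,z]\big),$$
where $T[M,z]=\sum T_{abc}M_{ab}z_c$. Then $F$ is a third-order Hermite polynomial with $\mathbb EF^2=\sigma^2$.

### B.1 The log density ratio

The definition of $\theta^\sharp$ gives $\mathbb E\nabla W=0$. Moreover,
$$\mathbb E\nabla^2W=\sum_j\big(\mathbb Eh''(s_j^\sharp+r_j^\top z)-h''(\hat s_j)\big)r_j^{\otimes2},$$
$$\nabla^3W-T=\sum_j\big(h'''(s_j^\sharp+r_j^\top z)-h'''(\hat s_j)\big)r_j^{\otimes3}.$$
The first coefficient vector has norm $O(\sqrt n\,\ell)$. The second has mean squared norm $O(n\ell)$. By (2.2), both tensors have Frobenius norm $O(\rho)$ in $L^2(g)$. Applying the Gaussian Poincaré inequality successively to $\nabla^2(W-F)$, $\nabla(W-F)$ and $W-F$ yields
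$$\|W-F\|_{L^2(g)}\lesssim\rho,\qquad \|\nabla W\|_{L^2(g)}\lesssim\sigma.\tag{B.1}$$

### B.2 Localization

Let $U=\{z:\max_j|r_j^\top z|\le1\}$, and let $g_U,\pi_U$ be the measures conditioned on $U$. We have $g(U^c)\le2ne^{-c/\ell}$. Both conditioned measures satisfy (F2) with bounded constants.

The transport and log-Sobolev inequalities for $\pi_U$, together with (B.1), bound their quadratic Wasserstein distance:
$$\mathcal W_2(g_U,\pi_U)^2\lesssim\operatorname{KL}(g_U\|\pi_U)\lesssim\sigma^2.$$
Since $\nabla W$ is $O(1)$-Lipschitz on $U$, this implies $\mathbb E_{\pi_U}\|\nabla W\|^2\lesssim\sigma^2$. The log-Sobolev inequality for $g_U$ now gives
$$\operatorname{KL}(\pi_U\|g)=\operatorname{KL}(\pi_U\|g_U)-\log g(U)\lesssim\sigma^2.\tag{B.2}$$

We next bound $\pi_f(U^c)$. The measure $g_U$ is centered, so $r_j^\top z$ has mean $O(\sigma\sqrt\ell)$ under $\pi_U$. Concentration gives $\pi_U(\frac12U)\ge1-2ne^{-c/\ell}$. By the Prékopa–Leindler inequality, $r\mapsto\log\pi_f(rU)$ is concave. Hence
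$$\log\pi_f(n^2U)-\log\pi_f(U)\lesssim n^3e^{-c/\ell}.$$
Lemma 2.4 with $\theta_0=\hat\theta$ and (2.4) give $\pi_f((n^2U)^c)\lesssim m/n^2$. Therefore $\pi_f(U^c)\lesssim1/n=o(\sigma)$, and we may replace $\pi_f$ by $\pi_U$.

### B.3 The errors of the two approximations

Put $u=d\pi_U/dg$, $V_n=(u-1)/\sigma$ and $X=F/\sigma$. Pass to a subsequence along which $\sigma\to\sigma_0\in[0,\infty)$.

Let $\phi(x)=(1+x)\log(1+x)-x$, and let $\bar\sigma$ be an upper bound for $\sigma$. Since $\phi(x)/x^2$ is decreasing, (B.2) gives
$$\bar\sigma^{-2}\,\mathbb E\phi(\bar\sigma|V_n|)\le\sigma^{-2}\,\mathbb E\phi(\sigma V_n)\lesssim1.$$
Thus $V_n$ and $u$ are uniformly integrable.

By (2.3), $\|T\|_\flat=o(\|T\|_F)$. For any unit vectors $e=e_n$, (F3) shows that $(X,e^\top z)$ converges in law to a pair $(\zeta_1,\zeta_2)$ of independent standard Gaussians.

By (B.1), on $U$ we have $\log u=-\sigma(X+c_n+o_P(1))$ for some constants $c_n$. These constants are bounded. If $\sigma_0=0$, this follows from tightness of $V_n$. If $\sigma_0>0$, it follows from uniform integrability and $\mathbb Eu=1$. Passing to the limit in $\mathbb EV_n=0$ shows that every limit point of $c_n$ equals $\sigma_0/2$.

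Therefore $(X,e^\top z,V_n)$ converges in law to $(\zeta_1,\zeta_2,V_{\sigma_0}(\zeta_1))$, where
$$V_x(\zeta)=\frac{e^{-x\zeta-x^2/2}-1}{x},\qquad V_0(\zeta)=-\zeta.$$
Since $\frac12\mathbb E|V_x(\zeta_1)|=\Psi(x)/x$, uniform integrability gives $\operatorname{TV}(\pi_f,g)\sim\Psi(\sigma)$.

The LA is $\mathcal N(-\beta e,I)$ for some unit vector $e$. So
$$2\operatorname{TV}(\pi_U,\gamma_f)=\mathbb E|\sigma V_n-\beta V_\beta(e^\top z)|.$$
If $\beta$ is bounded, divide by $\sqrt{\sigma^2+\beta^2}$ and pass to convergent subsequences. The limit is the same as with $V_\sigma(\zeta_1)$ and $\zeta_2$ in place of $V_n$ and $e^\top z$. After that replacement, the expectation equals $2\Psi(\sqrt{\sigma^2+\beta^2})$.

For the case $\beta\to\infty$, note that for every density $g'$ and every $M\ge1$,
$$\int\pi_U\wedge g'\le M\int g\wedge g'+\mathbb E[u\mathbf 1_{\{u>M\}}].\tag{B.3}$$
Taking $g'=\gamma_f$ gives $\operatorname{TV}(\pi_f,\gamma_f)\to1$.

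### B.4 No Gaussian does better

Let $g'$ be a sequence of Gaussians with $\operatorname{TV}(\pi_f,g')\le\operatorname{TV}(\pi_f,g)$. Write $g'$ as the law of $b+SZ$ with $S\succ0$. Then $t=\operatorname{TV}(g,g')\lesssim\sigma$, and (B.3) shows that $t$ is bounded away from one.

By Lemma D.1 and (F1), the quadratic polynomial $\log(g'/g)$ has norm $O(t)$ in both $L^2(g)$ and $L^2(g')$. Its Hermite coefficients give
$$\|S^{-2}-I\|_F+\|S^{-2}b\|+\|S^2-I\|_F\lesssim\sigma.$$
Hence $\|b\|+\|S-I\|_F\lesssim\sigma$.

Consider the cubic polynomial $F(b+Sz)-F(z)$, and put $M=S^2-I$. The Gaussian means of its derivatives of orders $0,1,2,3$ are
$$\tfrac16T[b,b,b]+\tfrac12T[M,b],\qquad \tfrac12S\,T[bb^\top+M,\cdot],\qquad S\,T[b,\cdot,\cdot]\,S,\qquad S^{\otimes3}T-T.$$
Each has norm $O(\sigma\|T\|_\flat)$. For the last one, change one factor at a time and use
$$\|((S-I)\otimes I\otimes I)T\|_F\le\|S-I\|_F\|T\|_\flat.$$
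These means determine the Hermite expansion. Consequently,
$$\|X(b+SZ)-X(Z)\|_{L^2}\lesssim\sqrt\ell=o(\sigma).$$
For any fixed Lipschitz function $\chi:\mathbb R\to[0,1]$, it follows that
$$\operatorname{TV}(\pi_f,g')\ge\mathbb E_{\pi_f}\chi(X)-\mathbb E_{g'}\chi(X)=\sigma\,\mathbb E[V_{\sigma_0}(\zeta_1)\chi(\zeta_1)]+o(\sigma).$$
The supremum of the last expectation over $\chi$ is $\frac12\mathbb E|V_{\sigma_0}(\zeta_1)|$. Thus $\operatorname{dist}(\pi_f)\ge(1-o(1))\Psi(\sigma)$. ∎

## Appendix C. Proofs for tomography

We write $\xi'=(\xi_1,\xi_2)$ for the horizontal part of a frequency $\xi$, and $B(\xi,r)$ for a ball. Let $\vartheta$ be the $\mu$-average of the area measures on the planes $\omega^\perp$. Define
$$\mathcal G=\{N/2\le|\xi|\le4N\}\ \text{ in case (a)},\qquad \mathcal G=\{|\xi'|\ge N/2,\ |\xi|\le4N\}\ \text{ in case (b)}.$$

### C.1 Estimates on the directions

**Lemma C.1.** Under Assumption 3.1, the following hold for large $N$, with constants independent of $\alpha$.

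(i) For some $C_0$ and all unit $e$, $\mu\{|\omega\cdot e|\le C_0/N\}\gtrsim1/N$. For $\xi\in\mathcal G$,
$$\int(1+|\omega\cdot\xi|)^{-2}\mu(d\omega)\lesssim1/N.$$

(ii) We have $N^{-1}\log N\lesssim\mathcal E\lesssim1$. In case (b), $\mathcal E\asymp\log(2+\alpha N)/(1+\alpha N)$.

(iii) There is a ball $\Omega=B(Ne,N/2)$, $|e|=1$, such that $\Omega$ and $-2\Omega+B(0,1)$ lie in $\mathcal G$, and
$$\iint I(\omega,\omega')^2\,d\mu\,d\mu\gtrsim N^3\mathcal E,\qquad I(\omega,\omega')=\operatorname{vol}\{\xi\in\Omega:|\omega\cdot\xi|\le1,\ |\omega'\cdot\xi|\le1\}.$$

*Proof.* (i) For a band with $\alpha>0$, the density of $\vartheta$ at $\xi$ is $(4\pi\alpha|\xi|)^{-1}$ times the length of the part of the great circle $\xi^\perp$ inside the band. This is the calculation behind Colsher's filter [Col80]. The length is $4\arcsin(1\wedge\alpha|\xi|/|\xi'|)$. Hence
$$\frac1{\pi|\xi|}\le\frac{d\vartheta}{d\xi}\le\frac1{2|\xi'|}.$$
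For $\alpha=0$ the density is $1/(\pi|\xi'|)$, which obeys the same bounds. Now
$$\vartheta(B(e,t))=\pi\int\big(t^2-(\omega\cdot e)^2\big)_+\,\mu(d\omega).$$
Using radii $t$ and $2t$ gives $t\lesssim\mu\{|\omega\cdot e|\le t\}\lesssim t/|e'|$ for $t\le1$. In both cases (a) and (b), the claims follow from the strip bounds and a dyadic decomposition in $|\omega\cdot\xi|$.

(ii) With $t$ ranging over the dyadic numbers in $[1/N,1]$,
$$\mathcal E\asymp\frac1N\sum_tt^{-2}\,\mu\otimes\mu\{|\omega\times\omega'|\le t\}.$$
Partition the sphere into $O(t^{-2})$ cells of diameter at most $t$. Cauchy–Schwarz shows that the probability in the sum is at least $ct^2$. It is at most $Ct$, because $\{\omega':|\omega\times\omega'|\le t\}$ lies in the strip $\{|\omega'\cdot e|\le t\}$ for a horizontal unit $e\perp\omega$. For a band, the probability has order $t^2/\max(t,\alpha)$. Summing gives the three claims.

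(iii) Suppose that
$$\text{some }\xi_0\in B(Ne,N/4)\text{ has }|\omega\cdot\xi_0|\le\tfrac12\text{ and }|\omega'\cdot\xi_0|\le\tfrac12.\tag{C.1}$$
Then the set defining $I$ contains a box around $\xi_0$ with sides of orders $1$, $N$ and $\min(N,|\omega\times\omega'|^{-1})$. Hence
$$I(\omega,\omega')\gtrsim\frac{N^2}{1+N|\omega\times\omega'|}.$$

In case (a), every pair $\omega,\omega'$ has a common perpendicular. So it satisfies (C.1) for some $e$ in a fixed finite $1/4$-net of the sphere. One member of the net accounts for a fixed fraction of the integral (1.2), and we choose that one.

In case (b), take $e=(1,0,0)$. Consider directions $\omega\propto(a,1,b)$ with $|a|\le1/20$ and $|b|\le\alpha/20$. The law $\mu$ dominates a constant multiple of the uniform probability law in these coordinates. Consider pairs with
$$|a-a'|\le|b-b'|/20+1/(2N).$$
Choose $|\tau|\le1/20$ with $|a-a'+\tau(b-b')|\le1/(2N)$. Then $\xi_0=N(1,-a-\tau b,\tau)$ satisfies (C.1). For these pairs, $|\omega\times\omega'|\lesssim|b-b'|+1/N$. Integrating over $a,a'$ gives
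$$\iint I^2\,d\mu\,d\mu\gtrsim N^3\,\mathbb E\frac1{1+N|b-b'|}\asymp N^3\,\frac{\log(2+\alpha N)}{1+\alpha N},$$
where $b,b'$ are independent and uniform on $[-\alpha/20,\alpha/20]$. The inclusions in $\mathcal G$ are immediate in both cases. ∎

### C.2 Reduction to translation-invariant norms

Let $\|u\|_*^2=\mathbb E\|u\|_{\mathbb D}^2$, where the expectation is over the rays. By the Fourier slice theorem and the definition of $N$,
$$\|u\|_*^2=c\,n\int|\widehat{\mathbf 1_Bu}|^2\,d\vartheta+\frac nN\,N^{-2\gamma}\|u\|_{H^\gamma}^2.\tag{C.2}$$
Put $w(\xi)=(1+|\xi|^2/N^2)^{-\gamma}$, and let $E$ be the extension operator in (F5). We allow complex-valued functions, which changes neither dual norms nor Frobenius norms.

**Lemma C.2.** (i) For $u\in H^\gamma$, we have $\int|\widehat{Eu}|^2w^{-1}\,d\xi\lesssim(N/n)\|u\|_*^2$.

(ii) If $\chi$ is smooth and supported in $B$, and $\hat v$ is supported in $\mathcal G$, then $\|\chi v\|_*^2\le C_\chi(n/N)\|v\|_{L^2}^2$.

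*Proof.* (i) We use a sampling argument of Plancherel–Pólya type. Let $v=\mathbf 1_Bu$ and $M(\xi)=\sup_{B(\xi,1)}|\nabla\hat v|$. Because $v$ is supported in $B$, the function $\hat v$ equals its convolution with a fixed Schwartz function. Young's inequality gives $\|M\|_{L^2}\le C\|v\|_{L^2}$.

Fix $r\in(0,1)$ and put $\kappa=r/(2C_0)$. For $|\xi|\le\kappa N$, Lemma C.1(i) gives $\vartheta(B(\xi,r))\gtrsim r^2/N$. For $\zeta\in B(\xi,r)$, we have $|\hat v(\xi)|\le|\hat v(\zeta)|+rM(\xi)$. Square this, average over $\zeta$ with respect to $\vartheta$, and integrate over $|\xi|\le\kappa N$. With $P$ the Fourier projection onto that ball,
$$\|Pv\|_{L^2}^2\le C_rN\int|\hat v|^2\,d\vartheta+Cr^2\|v\|_{L^2}^2.$$
On the other hand, $\|v\|_{L^2}^2=\langle Pv,Eu\rangle+\langle v,(I-P)Eu\rangle$. By (F5),
$$\|v\|_{L^2}\le C\|Pv\|_{L^2}+C(\kappa N)^{-\gamma}\|u\|_{H^\gamma}.$$
For $r$ small, these two bounds and (C.2) give $\|v\|^2_{L^2}\lesssim(N/n)\|u\|_*^2$. The integral in (i) is at most $C\|v\|_{L^2}^2+CN^{-2\gamma}\|u\|^2_{H^\gamma}$, which proves the claim.

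(ii) We have $\|\chi v\|_{H^\gamma}\le C_\chi N^\gamma\|v\|_{L^2}$. By Cauchy–Schwarz, $|\widehat{\chi v}|^2\le C_\chi|\hat\chi|*|\hat v|^2$. Also,
$$\int_{\omega^\perp}|\hat\chi(\zeta-\xi)|\,d\zeta\le C_\chi(1+|\omega\cdot\xi|)^{-2}.$$
Lemma C.1(i) now gives $\int|\widehat{\chi v}|^2d\vartheta\le C_\chi N^{-1}\|v\|_{L^2}^2$. ∎

### C.3 Proof of Proposition 3.5

For a finite measure $a$ on $(\mathbb R^3)^k$, put $\|a\|_w^2=\int|\hat a|^2w^{\otimes k}$. Up to a constant factor, $\|a\|_w$ is the Frobenius norm of the $k$-linear form defined by $a$, for the norm $(\int|\hat u|^2w^{-1})^{1/2}$. The inverse Fourier transform of $w$ is a positive Matérn kernel. Therefore
$$0\le a\le a'\quad\Longrightarrow\quad\|a\|_w\le\|a'\|_w.\tag{C.3}$$

For $0<\tau\le1$, let $a_j^\tau$ be arc length on the whole line $L_j$, weighted by $\chi_\tau(y)=e^{-|y|^2/(2\tau^2)}$. Then
$$\hat a_j^\tau(\xi)=\sqrt{2\pi}\,\tau\exp\Big(-\frac{|x_j|^2}{2\tau^2}-ix_j\cdot\xi-\frac{\tau^2(\omega_j\cdot\xi)^2}2\Big).\tag{C.4}$$
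In particular, $\|a_j^1\|_w^2\lesssim N^2$. Arc length on $L_j\cap B$ is at most $2a_j^1$.

*Step 1: leverages.* Since $R_j(u)=R_j(Eu)$, Lemma C.2(i) and (C.3) give $|R_j(u)|^2\lesssim(m/n)\|u\|_*^2$. By (F4), with probability tending to one,
$$\tfrac12\|u\|_*^2\le\|u\|_{\mathbb D}^2\le\tfrac32\|u\|_*^2\qquad\text{for all }u.$$
We work on this event from now on. On it, $K_{jj}\lesssim m/n$.

Suppose $|x_j|\le1/4$. Choose a horizontal unit vector $e\perp\omega_j$, and set
$$\Omega_j=B(Ne,N/2)\cap\{|\omega_j\cdot\xi|\le1\}\subset\mathcal G,\qquad v(y)=\int_{\Omega_j}e^{i\xi\cdot(y-x_j)}d\xi.$$
Then $\|v\|_{L^2}^2\asymp N^2$, and $\operatorname{Re}v\gtrsim N^2$ on $L_j\cap B$. With $\varphi$ as in Section 3.3, we get $|R_j(\varphi v)|^2\gtrsim N^4$. Lemma C.2(ii) gives $\|\varphi v\|_{\mathbb D}^2\lesssim nN$. Hence $K_{jj}\gtrsim N^3/n$, which proves (i).

*Step 2: upper bound on the cubic sum.* Let $T=\sum_jc_jR_j^{\otimes3}$, so that the sum in (ii) is $\|T\|_{F,\mathbb D}^2$. Composing a trilinear form with a bounded operator multiplies its Frobenius norm by at most the cube of the operator norm. So Lemma C.2(i) and (C.3) give
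$$\|T\|_{F,\mathbb D}^2\lesssim(N/n)^3Q,\qquad Q=\Big\|\sum_j(a_j^1)^{\otimes3}\Big\|_w^2.$$
By independence, $\mathbb EQ\lesssim nN^6+n^2\|\mathbb E(a_1^1)^{\otimes3}\|_w^2$.

By (C.3), we may enlarge the last measure by integrating $x_1$ over all of $\omega_1^\perp$. Write the three frequencies as $\xi^1,\xi^2,\xi^3$, with sum $\zeta$. By (C.4), the Fourier transform of the enlarged measure is at most
$$Ce^{-|\zeta|^2/12}\int e^{-[(\omega\cdot\xi^1)^2+(\omega\cdot\xi^2)^2]/4}\,\mu(d\omega).$$
Square this, use $w(\xi^3)\le1$, and integrate. We obtain
$$\|\mathbb E(a_1^1)^{\otimes3}\|_w^2\lesssim\iint\Big(\int w(\xi)\,e^{-[(\omega\cdot\xi)^2+(\omega'\cdot\xi)^2]/4}d\xi\Big)^2d\mu\,d\mu.$$
Dropping one Gaussian factor shows that the inner integral is $O(N^2)$. Integrating first along the common perpendicular of $\omega$ and $\omega'$ shows that it is $O(N/|\omega\times\omega'|)$. Thus the right side is $O(N^3\mathcal E)$.

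Since $N^4/n\to0$ and $\mathcal E\gtrsim1/N$, the term $nN^6$ is negligible. By Markov's inequality, with probability at least $1-\eta/2$,
$$Q\le C_\eta\,n^2N^3\mathcal E.\tag{C.5}$$
This gives $\|T\|_{F,\mathbb D}^2\lesssim N^6\mathcal E/n=\varepsilon_n^2$.

*Step 3: lower bound on the cubic sum.* Define the measures
$$S=\sum_jc_j(a_j^\tau)^{\otimes3},\qquad S'=\sum_jc_j(\varphi a_j^\tau)^{\otimes3}.$$
Restrict $T$ to functions $\varphi\chi_\tau v$ with $\hat v$ supported in the symmetric set $\mathcal G$. Lemma C.2(ii) gives
$$\|T\|_{F,\mathbb D}\ge c_\tau(N/n)^{3/2}\|\widehat{S'}\|_{L^2(\mathcal G^3)}.\tag{C.6}$$

We first remove the cutoff $\varphi$. Since $\varphi=1$ on $\frac12B$,
$$0\le S-S'\le Ce^{-1/(8\tau^2)}\sum_j(a_j^1)^{\otimes3}.$$
Also $w\gtrsim1$ on $\mathcal G$. So (C.3) and (C.5) give
$$\|\hat S-\widehat{S'}\|_{L^2(\mathcal G^3)}\le Ce^{-1/(8\tau^2)}\,n(N^3\mathcal E)^{1/2},\tag{C.7}$$
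with $C$ independent of $\tau$.

Now take $\Omega$ from Lemma C.1(iii). Consider $\xi^1,\xi^2\in\Omega$ and $\xi^3$ such that $\zeta=\xi^1+\xi^2+\xi^3$ has $|\zeta|\le1$. These triples lie in $\mathcal G^3$. By (C.4), the $j$th term of $\hat S$ is a positive number times $e^{-ix_j\cdot\zeta}$, and $\cos(x_j\cdot\zeta)\ge\cos1$. The terms therefore cannot cancel, and
$$\operatorname{Re}\hat S\ge c\tau^3J_n(\xi^1,\xi^2),\qquad J_n=\#\{j:|x_j|\le\tau,\ |\omega_j\cdot\xi^1|\le1,\ |\omega_j\cdot\xi^2|\le1\}.$$

In the norm of $L^2(\Omega\times\Omega)$, Lemma C.1(iii) and independence give
$$\|\mathbb EJ_n\|^2=n^2\tau^4\iint I^2\,d\mu\,d\mu\gtrsim\tau^4n^2N^3\mathcal E,\qquad \mathbb E\|J_n-\mathbb EJ_n\|^2\lesssim nN^4.$$
For fixed $\tau$, the ratio of the second quantity to the first is $O(N^2/n)\to0$. So with probability tending to one,
$$\|\hat S\|_{L^2(\mathcal G^3)}\ge c\tau^5\,n(N^3\mathcal E)^{1/2},$$
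with $c$ independent of $\tau$. Fix $\tau$ so small that (C.7) is at most half of this. Then (C.6) yields $\|T\|_{F,\mathbb D}^2\gtrsim N^6\mathcal E/n=\varepsilon_n^2$.

None of the events used depends on the weights $c_j$, so both bounds hold uniformly over $[1/A,A]^n$. ∎

## Appendix D. Auxiliary results

**Lemma D.1.** Let $\pi,g$ be positive probability densities with $t=\operatorname{TV}(\pi,g)\le1-\eta$. Then $\pi\wedge g$ has mass at least $\eta$, and it gives mass at most $\eta/4$ to $\{|\log(g/\pi)|>8t/\eta\}$.

*Proof.* The mass is $1-t$. On the indicated set, $|\pi-g|\ge(8t/\eta)(\pi\wedge g)$, while $\int|\pi-g|=2t$. ∎

**Lemma D.2.** In the coordinates of Section 2.1, let $F$ be convex, with $\nabla^2F\asymp I$ on $\{\|R(\theta-\theta_1)\|_\infty\le1\}$. If $\sqrt\ell\,\|\nabla F(\theta_1)\|$ is small enough, then the minimizer $\theta_2$ of $F$ lies in this set, and $\|\theta_2-\theta_1\|\asymp\|\nabla F(\theta_1)\|$.

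*Proof.* The set contains the ball of radius $c/\sqrt\ell$ around $\theta_1$. Taylor's formula gives $F>F(\theta_1)$ on the boundary of this ball, so $\theta_2$ lies inside it. Integrate the Hessian along the segment from $\theta_1$ to $\theta_2$. ∎

We use the following published results.

**(F1)** [CW01] If $P\ne0$ is a polynomial of degree at most $k$, then $\mathbb P(|P(Z)|\le a\|P(Z)\|_{L^2})\le Cka^{1/k}$ for all $a>0$. The constant $C$ is absolute.

**(F2)** [BGL14] Let $\pi\propto e^{-V}$, where $V-c\|\cdot\|^2/2$ is convex and may take the value $+\infty$. Then for all probability measures $\pi'\ll\pi$,
$$\frac c2\mathcal W_2(\pi',\pi)^2\le\operatorname{KL}(\pi'\|\pi)\le\frac1{2c}\mathbb E_{\pi'}\Big\|\nabla\log\frac{d\pi'}{d\pi}\Big\|^2.$$
Under $\pi$, a 1-Lipschitz function has variance at most $1/c$. It deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/2}$.

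**(F3)** [NP05, PT05] Let $X_n$ be third-order Hermite polynomials in standard Gaussian vectors, with unit variance and symmetric coefficient tensors $T_n$. Suppose the contractions of $T_n$ with itself over one and over two indices tend to zero in Frobenius norm. Then for any unit vectors $e_n$, the pair $(X_n,e_n^\top Z)$ converges in law to $\mathcal N(0,I_2)$. Both contractions have norm at most $\|T_n\|_\flat\|T_n\|_F$.

**(F4)** [Tro15, Chapter 7] Let $r_1,\dots,r_n$ be independent random vectors with $\|r_j\|^2\le b$ and $M=\sum_j\mathbb E\,r_j\otimes r_j\preceq I$. The Bernstein inequality with intrinsic dimension gives
$$\mathbb P\Big(\Big\|\sum_jr_j\otimes r_j-M\Big\|>\frac12\Big)\le C(1+nb)e^{-c/b}.$$
The constants are absolute, so the bound extends to separable Hilbert spaces by finite-dimensional projection.

**(F5)** [Ste70, Chapter VI] There is a linear operator $E$, with $Eu=u$ on $B$, such that $\|Eu\|_{H^k(\mathbb R^3)}\le C_k\|u\|_{H^k(B)}$ for every integer $k\ge0$. By interpolation, $E$ is bounded on $H^\gamma(\mathbb R^3)$.

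## References

[AIJZ18] S. Arridge, K. Ito, B. Jin, C. Zhang. Variational Gaussian approximation for Poisson data. *Inverse Problems* 34, 2018.

[BG14] N. Bochkina, P. Green. The Bernstein–von Mises theorem and nonregular models. *Ann. Statist.* 42, 2014.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[BGMS13] T. Bui-Thanh, O. Ghattas, J. Martin, G. Stadler. A computational framework for infinite-dimensional Bayesian inverse problems, Part I. *SIAM J. Sci. Comput.* 35, 2013.

[Col80] J. G. Colsher. Fully three-dimensional positron emission tomography. *Phys. Med. Biol.* 25, 1980.

[CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[Kat23] Anya Katsevich. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv:2306.07262.

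[Kat25] Anya Katsevich. Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. *Inf. Inference*, 2025.

[Kat26] Alexander Katsevich. Discrete to continuum limits in Bayesian inverse problems. arXiv:2607.27408.

[KGB25] M. Kasprzak, R. Giordano, T. Broderick. How good is your Laplace approximation of the Bayesian posterior? *J. Mach. Learn. Res.* 26, 2025.

[KK26] Alexander Katsevich, Anya Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

[KR24] Anya Katsevich, P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.* 52, 2024.

[KS25] Anya Katsevich, V. Spokoiny. A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.

[MNP19] F. Monard, R. Nickl, G. Paternain. Efficient nonparametric Bayesian inference for X-ray transforms. *Ann. Statist.* 47, 2019.

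[NP05] D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33, 2005.

[Orl75] S. S. Orlov. Theory of three-dimensional reconstruction I. *Sov. Phys. Crystallogr.* 20, 1975.

[Pit26] M. K. Pitt. Autoregressive proposals based upon Laplace approximations. arXiv:2612.17215.

[PT05] G. Peccati, C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*, 2005.

[SM95] Z. Shun, P. McCullagh. Laplace approximation of high dimensional integrals. *J. R. Stat. Soc. B* 57, 1995.

[Spo23] V. Spokoiny. Dimension free nonasymptotic bounds on the accuracy of high-dimensional Laplace approximation. *SIAM/ASA J. Uncertain. Quantif.* 11, 2023.

[Ste70] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

[Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

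[vNR24] J. van Niekerk, H. Rue. Low-rank variational Bayes correction to the Laplace method. *J. Mach. Learn. Res.* 25, 2024.
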